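\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}

\title{A Fixed-Subsystem Criterion for Feedback Stabilization of Switched Stochastic Systems with Randomly Available Mode Information}
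\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost sure stabilization of a discrete-time switched linear system is studied for a controller that sees the mode only at renewal instants and applies a constant gain indexed by the last observation. The mode is an irreducible aperiodic Markov chain with $M\ge2$ states, and the intervals between observations have finite mean. Cetinkaya and Hayakawa gave sufficient conditions for stabilizing gains to exist. We give a necessary and sufficient condition for the same control law under two further assumptions: each subsystem matrix $[A_j\ B_j]$ has full row rank, and each of the interval lengths $1,\dots,M+2$ has positive probability. The second assumption covers independent losses of mode samples at any rate in $(0,1)$. We first construct a fixed subsystem, which can be larger than the unreachable part of the plant. We then show that its top Lyapunov exponent is the smallest achievable closed-loop exponent, and that one set of gains attains it for all these observation distributions. The proof lowers the rank of a closed-loop matrix product along real varieties of odd degree. Finally, we give a plant that reaches the origin in finite time under lossy mode observations, although no gains stabilize it under perfect observations.
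\end{abstract}

\section{Introduction}

Switched stochastic systems describe plants whose dynamics jump at random among several operation modes. If the mode is reported over an unreliable link, the controller learns it only at random instants and must act on outdated information in between. Cetinkaya and Hayakawa \cite{CH} studied this situation for a Markov mode signal with $M$ states that is observed at the instants of a renewal process. Their control law $u(k)=K_{\sigma(k)}x(k)$ applies one of $M$ constant gains, selected by the last observed mode $\sigma(k)$. Their main theorem gives sufficient conditions for almost sure asymptotic stabilization. It rests on a single quadratic function, and they point out that it is conservative.

The framework has since been extended to hidden-Markov observation processes, with matrix inequality methods for mean-square design \cite{OC,OCHP}, and moment stability has been characterized for Markov regenerative switching \cite{OP}. For almost sure stability of a \emph{given} jump system there are asymptotically exact tests, based on long matrix products \cite{BCD} or on graph lifts \cite{DJ}. Such tests apply once the gains have been chosen, but they do not identify the plants for which stabilizing gains exist. The structural existence results for constant gains that we know of assume that some or all modes are controllable \cite{FL,TBC}, or that the plant is a direct sum of controllable subsystems \cite{CM}. A recent necessary and sufficient condition for systems with unobserved modes \cite{Guo} concerns adaptive controllers in continuous time.

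In this paper we determine the best almost sure decay rate that the control law of \cite{CH} can achieve. We keep the setting of \cite{CH}, take $M\ge2$, and assume that each subsystem matrix $[A_j\ B_j]$ has full row rank. By linear algebra we extract from the plant an autonomous switched system, the \emph{fixed subsystem}. Its top Lyapunov exponent $\lambda_\star$ is a lower bound on the closed-loop exponent for all gains and all observation distributions. Our main result, Theorem~\ref{thm:main}, states that one set of gains attains $\lambda_\star$ whenever each of the interval lengths $1,\dots,M+2$ has positive probability. For such distributions, stabilization is therefore possible if and only if $\lambda_\star<0$. This condition does not involve the observation rate. In particular, for the missing-sample model of \cite{CH}, a plant of this class that can be stabilized at one loss probability in $(0,1)$ can be stabilized at all of them.

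The difficulty is that the controller has no clock and only $M$ gains, while no single mode need be controllable. Each gain occurs many times in a product of closed-loop matrices, so the design equations are nonlinear, and they have to be solved over the reals. We solve them one at a time, keeping the degree of the solution variety odd.

Several ingredients have classical precedents. The fixed subsystem is an analogue of the fixed modes of Wang and Davison \cite{WD}. Odd degree was used to obtain real solutions of the output feedback pole placement problem by Brockett and Byrnes \cite{BB}. Our use of generic gains is related to Heymann's lemma \cite{Hey}. Making a product of closed-loop matrices vanish, with one gain per mode and a known mode, was studied by Conner and Stanford \cite{CS}, who achieved it for a class of controllable systems of dimension at most three. The division of the mode signal into sequences between observations is taken from \cite{CH}.

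Section~\ref{sec:prelim} collects notation and the results that we quote. Section~\ref{sec:system} describes the control problem, introduces the fixed subsystem, and constructs the gains. Section~\ref{sec:main} contains the stabilization theorem. Two examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} closes the paper.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\rho(\cdot)$ for the spectral radius, with $\ln0=-\infty$. Elements of a dual space $V^*$ are treated as rows. Thus, for $v\in V$ and $\kappa\in V^*$, $\kappa v$ is a scalar and $v\kappa$ is a linear map. A matrix is \emph{defined over} a field $\FF$ if its entries lie in $\FF$, and a subspace is defined over $\FF$ if it has a basis of such vectors.

The matrix of $q\times q$ minors of $X$ is denoted by $\Lambda^qX$. It is multiplicative in $X$, it vanishes exactly when $\rank X<q$, and it has rank one when $\rank X=q$. The difference $\Lambda^q(X+v\kappa)-\Lambda^qX$ is bilinear in $(v,\kappa)$.

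The \emph{controllable subspace} of a pair $(C,D)$ is $\sum_{k\ge0}C^k\im D$. It is unchanged when $C$ is replaced by $C+D\Gamma$. By the pole placement theorem \cite{Won}, the characteristic polynomial of $C+D\Gamma$ on this subspace can be assigned arbitrarily by the choice of $\Gamma$.

\subsection{Almost Sure Stability and Random Matrix Products}

As in \cite{CH}, the zero solution of a stochastic system is \emph{asymptotically stable almost surely} if two properties hold. First, for each $\epsilon>0$, $\mathbb P[\sup_k\|x(k)\|>\epsilon]\to0$ as $x(0)\to0$. Second, $x(k)\to0$ almost surely for every initial state.

Let $S_1,S_2,\dots$ be independent and identically distributed real square matrices, possibly singular, with $\mathbb E[\ln^+\|S_1\|]<\infty$. Then, almost surely,
\begin{equation}\label{eq:morris}
\lim_{l\to\infty}\frac1l\ln\|S_l\cdots S_1\|=\limsup_{l\to\infty}\frac1l\ln\rho(S_l\cdots S_1),
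\end{equation}
and the common value is a constant in $[-\infty,\infty)$. The existence of the limit is due to Furstenberg and Kesten \cite{FK}, and the equality to Morris \cite[Theorem~1.5 of the arXiv version]{Mor}.

\subsection{Algebraic Groups}\label{sub:groups}

We use the following standard facts \cite{Bor}. Let $V$ be a finite-dimensional real vector space. The Zariski closure $G$ in $GL(V)$ of a monoid of invertible maps is a group. Its Zariski identity component $G^0$ is an open, normal, irreducible subgroup. Let $\g$ be the complexification of its Lie algebra. Then $G^0$ and $\g$ have the same invariant subspaces in $V_\C=V\otimes\C$.

Suppose that $H\in G$ has a simple eigenvalue $z$ that is transcendental over the field generated by the other eigenvalues. Then \emph{the spectral projection of $z$ belongs to $\g$}. Indeed, the semisimple part of $H$ lies in the complex Zariski closure of $G$. The closure of the group generated by a diagonal matrix is cut out by the multiplicative relations among its entries, and no such relation involves $z$.

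\subsection{Real Varieties of Odd Degree}\label{sub:varieties}

A \emph{variety} is a reduced and irreducible closed subscheme of an affine space over $\R$. Its degree is that of its projective closure. A variety $Y$ of odd degree has a real point: a general real affine subspace of complementary dimension meets it in $\deg Y$ complex points, and conjugation fixes one of them.

Let $\dim Y\ge1$, let $\LL=\R(Y)$ be the function field, and let $\delta_1,\delta_2,\ldots\in\LL$ be the affine coordinates. Let $\tilde Y$ be the normalization of the projective closure of $Y$. Each prime divisor $Z$ of $\tilde Y$ defines a discrete valuation $\ord_Z$ of $\LL$ that vanishes on $\R\setminus\{0\}$. The image of $Z$ in projective space has dimension $\dim Y-1$. We let $\deg Z$ be the degree of this image multiplied by the degree of the map from $Z$ onto it. The integer $n_Z=\max\{0,-\min_a\ord_Z\delta_a\}$ is positive exactly when $Z$ lies at infinity. By B\'ezout's theorem and the projection formula \cite[Chapters~1 and~2]{Ful},
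\begin{equation}\label{eq:bezout}
\sum_Zn_Z\deg Z=\deg Y,\qquad \sum_Z\ord_Z(f)\deg Z=0\quad\text{for }f\in\LL\setminus\{0\}.
\end{equation}

\section{Structure of Switched Stochastic Systems with Randomly Available Mode Information}\label{sec:system}

Consider the system
\begin{equation}\label{eq:plant}
x(k+1)=A_{r(k)}x(k)+B_{r(k)}u(k),\qquad k=0,1,\dots,
\end{equation}
with $x(k)\in\R^n$ and $u(k)\in\R^m$. The mode signal $r(\cdot)$ is an irreducible aperiodic Markov chain on $\mathcal M=\{1,\dots,M\}$, $M\ge2$. It has transition matrix $P=(p_{j,l})$, invariant distribution $\pi$, and initial value $r_0$.

\subsection{Feedback Based on the Last Observed Mode}

The mode is observed at instants $0=t_0<t_1<\cdots$ that are independent of $r(\cdot)$. The intervals $t_{i+1}-t_i$ are independent and have a common distribution $\mu=(\mu_\tau)_{\tau\ge1}$. All distributions $\mu$ in this paper have finite mean. The control law is
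\begin{equation}\label{eq:law}
u(k)=K_{\sigma(k)}x(k),\qquad \sigma(k)=r(t_i)\quad\text{for }t_i\le k<t_{i+1}.
\end{equation}
Put $K=(K_1,\dots,K_M)$ and $F_{j,i}=A_j+B_jK_i$. The closed-loop transition matrix and its top Lyapunov exponent are
\[
\Phi(k)=F_{r(k-1),\sigma(k-1)}\cdots F_{r(0),\sigma(0)},\qquad \lambda(K,\mu)=\lim_{k\to\infty}\frac1k\ln\|\Phi(k)\|.
\]
The existence of the limit is checked in Section~\ref{sec:main}. We add two assumptions to this setting.
\begin{itemize}
\item[(A1)] $\rank[A_j\ B_j]=n$ for every $j\in\mathcal M$.
\item[(A2)] $\mu_\tau>0$ for $\tau=1,\dots,M+2$.
\end{itemize}
Assumption (A1) is in force throughout. It says that $A_j+B_j\Gamma$ is invertible for some $\Gamma$, and hence for all $\Gamma$ outside a proper algebraic set. It holds, for instance, if for each $j$ either $A_j$ is invertible or $(A_j,B_j)$ is controllable. Assumption (A2) is used only where it is stated. It holds if each mode sample arrives independently with probability $\theta\in(0,1)$, since then $\mu_\tau=(1-\theta)^{\tau-1}\theta$.

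We write $j\to l$, and call $l$ a \emph{successor} of $j$, if $p_{j,l}>0$. A \emph{path} of length $s\ge0$ is a sequence $w=(j_0\to\cdots\to j_s)$. It is \emph{closed} if $j_s=j_0$. For a gain $\Gamma$ we set
\[
F_w(\Gamma)=(A_{j_{s-1}}+B_{j_{s-1}}\Gamma)\cdots(A_{j_0}+B_{j_0}\Gamma).
\]
A mode $j$ is \emph{actuated} if $B_j\ne0$. Finally, $\FF_0$ denotes the countable field generated by the entries of all $A_j$ and $B_j$.

\subsection{The Fixed Subsystem}

Let $(\cR_j)_{j\in\mathcal M}$ be the smallest family of subspaces of $\R^n$ such that
\begin{equation}\label{eq:reach}
A_j\cR_j+\im B_j\subset\cR_l\qquad\text{whenever }j\to l.
\end{equation}
These reachable subspaces are defined over $\FF_0$. By (A1) and irreducibility they have a common dimension $d$. Hence $(A_j+B_j\Gamma)\cR_j=\cR_l$ whenever $j\to l$ and $A_j+B_j\Gamma$ is invertible. Next, define
\begin{equation}\label{eq:N}
\begin{split}
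\cN_j(K)=\{x\in\cR_j:\ &B_l(K_i-K_1)F_w(K_1)x=0\\
&\text{for all }i,l\in\mathcal M\text{ and all paths }w\text{ from }j\text{ to }l\}.
\end{split}
\end{equation}
Thus $\cN_j(K)$ consists of the states in $\cR_j$ whose trajectory along each path is the same no matter which of the $M$ gains is used at each step. This description shows that the index $1$ plays no special role. It also shows that, for $j\to l$, the matrices $F_{j,1},\dots,F_{j,M}$ agree on $\cN_j(K)$ and map it into $\cN_l(K)$.

Call $K$ \emph{regular} if all $F_{j,i}$ are invertible and each $\dim\cN_j(K)$ takes its smallest possible value. The regular tuples are the complement of a proper algebraic set given by polynomials over $\FF_0$. For regular $K$, all $\cN_j(K)$ have the same dimension, which we denote by $\nu$.

Fix a regular tuple $K^\circ$ and bases of the spaces $(\R^n/\cR_j)\oplus\cN_j(K^\circ)$, which have dimension $\bar n=n-d+\nu$. For $j\to l$, the matrix $A_j+B_jK_1^\circ$ acts on both summands and so induces an invertible $\bar n\times\bar n$ matrix $\bar A_{j,l}$. The \emph{fixed subsystem} is
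\begin{equation}\label{eq:fixed}
\bar x(k+1)=\bar A_{r(k),r(k+1)}\bar x(k).
\end{equation}
We denote its transition matrix by $\bar\Phi(k)$ and put
\[
\lambda_\star=\lim_{k\to\infty}\frac1k\ln\|\bar\Phi(k)\|,
\]
with $\lambda_\star=-\infty$ if $\bar n=0$. The limit is almost surely a constant, and it is finite if $\bar n\ge1$. It does not involve $\mu$. It does not depend on $r_0$, because the chain is irreducible and the factors are invertible. We will see in \eqref{eq:spectral} that the next lemma makes it independent of $K^\circ$ as well.

\begin{lem}\label{lem:fixed}
Let $w$ be a closed path at $j$. The characteristic polynomial $\varphi_w$ of $F_w(K_1)$ on $\cN_j(K)$ is the same for all regular $K$, and $\varphi_w(0)\ne0$. Moreover, let $K$ be any tuple of gains, and let $W$ be a product of closed-loop matrices along $w$ with an arbitrary gain index at each step. Then $\varphi_w$ divides the characteristic polynomial of $W$ on $\cR_j$.
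\end{lem}

\begin{proof}
Regard the entries of $K$ as indeterminates. Over the field $\R(K)$, equation \eqref{eq:N} defines a subspace of dimension $\nu$ on which all products along $w$ agree. Let $\varphi\in\R(K)[z]$ be their characteristic polynomial on this subspace. By Cramer's rule, $\varphi$ specializes at each regular tuple to the polynomial in the statement.

The monic polynomial $\varphi$ divides $\det(zI-F_w(K_1))\in\R[K_1][z]$, so Gauss's lemma gives $\varphi\in\R[K_1][z]$. In the same way $\varphi\in\R[K_2][z]$. Hence $\varphi\in\R[z]$, and invertibility at a regular tuple gives $\varphi(0)\neq0$. Finally, divide the characteristic polynomial of $W$ on $\cR_j$ by $\varphi$. The remainder is polynomial in $K$ and is zero over $\R(K)$, so it vanishes at every $K$.
\end{proof}

\subsection{Algebraic Structure of Mode Sequences}

A \emph{block} is a path $w$ of length between $1$ and $M+2$. Its matrix is $F_w(K_j)$, where $j$ is the first mode of $w$. Under (A2), each block is a possible evolution of the mode from one observation to the next. A \emph{block sequence} is a finite concatenation of blocks, and its matrix is the product of theirs. By Lemma~\ref{lem:fixed}, the matrix of a closed block sequence has rank at least $\nu$ on the reachable subspace. Our aim is to reach this rank. If no mode is actuated, then $d=0$ and there is nothing to do. We therefore assume in the lemmas below that some mode is actuated.

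There is an actuated mode that is not the only successor of any actuated mode. Otherwise, by counting, every actuated mode would have exactly one successor, and that successor would be actuated. By irreducibility the transition graph would then be a single cycle of length $M\ge2$, contradicting aperiodicity. We relabel the modes so that this mode is $2$ and one of its successors is $1$. Thus
\begin{equation}\label{eq:label}
B_2\ne0,\qquad 2\to1,\qquad\text{every actuated mode has a successor other than }2.
\end{equation}

Fix real gains $K_i$, $i\ne2$, whose entries are algebraically independent over $\FF_0$. All $F_{j,i}$ with $i\ne2$ are then invertible. Let $V=\cR_1$, with a basis defined over $\FF_0$. A \emph{loop} is a block sequence from $1$ to $1$, possibly empty. A \emph{loop matrix} is the restriction of its matrix to $V$. Let $\Sigma$ be the monoid of matrices of those loops in which no block starts at $2$. These matrices do not involve $K_2$. Let $G$ be the Zariski closure of $\Sigma$ in $GL(V)$, with $G^0$ and $\g$ as in Section~\ref{sub:groups}.

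The gain $K_2$ will enter through the map
\begin{equation}\label{eq:U}
U=F_{2,2}F_{2,1}^{-1}=I+B_2(K_2-K_1)F_{2,1}^{-1}\quad\text{on }V.
\end{equation}
Let $\Theta$ be the matrix of the block given by a shortest path from $1$ to $2$, and put $\Sigma'=F_{2,1}\Theta\Sigma$. Since $F_{2,1}\Theta\in\Sigma$, the set $\Sigma'$ is contained in $\Sigma$ and is Zariski dense in $G$. Since $F_{2,2}$ is the matrix of the block $2\to1$,
\begin{equation}\label{eq:Ug}
Ug\ \text{is a loop matrix for every }g\in\Sigma'.
\end{equation}

For each $j$ choose a shortest path $w_j$ from $j$ to $1$, and let $\Xi_j=F_{w_j}(K_1):\cR_j\to V$. In particular, $\Xi_1=I$.

\begin{lem}\label{lem:edges}
For all $j\to l$ and all $i\ne2$, we have $\Xi_lF_{j,i}\Xi_j^{-1}\in G$.
\end{lem}

\begin{proof}
For $j\ne2$ let $\Psi_j=F_{w_j}(K_j):\cR_j\to V$. To define $\Psi_2$, choose $p\ne2$ with $p\to2$. If $p$ is not actuated, put $\Psi_2=\Psi_pA_p^{-1}$. Otherwise $p$ has a successor $p'\ne2$. Then $\cR_{p'}=\cR_2$, and we put $\Psi_2=\Psi_{p'}$.

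Call a path $w$ from $j$ to $l$ \emph{good} if $\Psi_lF_w(K_i)\Psi_j^{-1}\in G$ for all $i\ne2$. If two of the paths $w$, $w'$ and their concatenation are good, then so is the third.

We claim that $w$ is good if $j,l\ne2$ and its length is at most $3$. Fix $i\ne2$. Take shortest paths $w'$ from $1$ to $i$ and $w''$ from $i$ to $j$, and put $Q=F_{w''}(K_i)F_{w'}(K_1)$. Then $\Psi_jQ\in\Sigma$. Also $\Psi_lF_w(K_i)Q\in\Sigma$, because $w''$ followed by $w$ has length at most $M+2$ and starts at $i$. Taking the quotient proves the claim.

By the claim and the choice of $\Psi_2$, the edge $p\to2$ is good. The paths $p\to2\to l$ then show that all edges $2\to l$ with $l\ne2$ are good. The paths $j\to2\to1$ do the same for the edges $j\to2$ with $j\ne2$. The path $p\to2\to2\to1$ handles the edge $2\to2$ if it exists. Thus all paths are good. In particular $\Xi_j\Psi_j^{-1}\in G$ for all $j$, and the lemma follows.
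\end{proof}

To show that $G$ is large, we need a property of a single pair under a generic gain.

\begin{lem}\label{lem:generic}
Let $C\in\FF^{d\times d}$ and $D\in\FF^{d\times m}$ for a field $\FF\subset\C$, and let $\cC\subset\C^d$ be the controllable subspace of $(C,D)$. Let $H=C+D\Gamma$, where the entries of $\Gamma\in\C^{m\times d}$ are algebraically independent over $\FF$. Call the eigenvalues of $H$ on $\cC$ free.
\begin{itemize}
\item[(a)] The free eigenvalues are simple and algebraically independent over $\FF$. The other eigenvalues are algebraic over $\FF$.
\item[(b)] Let $z$ be a free eigenvalue with right and left eigenvectors $v$ and $\kappa$. Then $e=\Gamma v\ne0$ and $v=(zI-C)^{-1}De$. Scale $v$ so that one entry of $e$ is $1$. Then $z$ and the other entries of $e$ are algebraically independent over $\FF$, and $\kappa y\ne0$ for every nonzero vector $y$ defined over $\FF'=\FF(z,e)$.
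\item[(c)] If $y$ is defined over $\FF'$ and $y\notin\C v$, then $\kappa'y\ne0$ for the left eigenvector $\kappa'$ of every free eigenvalue.
\end{itemize}
\end{lem}

\begin{proof}
The coefficients of the characteristic polynomial of $H$ on $\cC$ are polynomials in $\Gamma$ over $\FF$. By pole placement they satisfy no algebraic relation. The map induced on $\C^d/\cC$ does not depend on $\Gamma$. This proves (a).

As $z$ is transcendental over $\FF$, it is not an eigenvalue of $C$. This gives the formula for $v$, and hence $e\ne0$. The field $\FF'$ has transcendence degree at most $m$ over $\FF$. The matrix $\Gamma$ lies in the affine space $\{\Gamma':\Gamma'v=e\}$, which is defined over $\FF'$ and has dimension $m(d-1)$. Since $\Gamma$ has $md$ algebraically independent entries, the transcendence degree of $\FF'$ is exactly $m$, and $\Gamma$ is a generic point of this affine space over $\FF'$.

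Choose a row $c$ with $cv=1$ and $c(zI-C)^{-1}y\ne0$. The point $\Gamma'=ec$ belongs to the affine space, and
\[
zI-C-D\Gamma'=(zI-C)(I-vc).
\]
The image of this matrix is the hyperplane $(zI-C)\ker c$, which does not contain $y$. So $[\,zI-C-D\Gamma'\ \ y\,]$ has rank $d$ at this point, and therefore also at the generic point $\Gamma$. Since $\kappa(zI-H)=0$, it follows that $\kappa y\ne0$. This proves (b).

For (c), use a basis over $\FF'$ whose first vector is $v$. In this basis $\Gamma=[e\ \ \Gamma'']$, where the entries of $\Gamma''$ are algebraically independent over $\FF'$. The map induced by $H$ on $\C^d/\C v$ has the form $C''+D''\Gamma''$ with $C''$ and $D''$ defined over $\FF'$, and its controllable subspace is $\cC/\C v$. The left eigenvectors of the free eigenvalues other than $z$ vanish on $v$, so they descend to this quotient. Now apply (b) to the quotient, with base field $\FF'$.
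\end{proof}

We call the plant \emph{elementary} if $M=2$ and the controllable subspace of $(A_1,B_1)$ or of $(A_2,B_2)$ equals $V$. This case will be settled by ordinary pole placement.

\begin{lem}\label{lem:group}
If $M=2$, then $\cR_1=\cR_2$, and $G$ is the Zariski closure of the group generated by $F_{1,1}$ and $F_{2,1}$ on $V$. For any $M\geq 2$, if the plant is not elementary, there is a subspace $\cO\subset V^*$ with the following properties.
\begin{itemize}
\item[(a)] Every invertible map $I+v\kappa$ with $v\in V$ and $\kappa\in\cO$ belongs to $G^0$.
\item[(b)] If $j\to l$ and $l\ne2$, no nonzero vector of $\Xi_l\im B_j$ is annihilated by all of $\cO$.
\end{itemize}
\end{lem}

\begin{proof}
Let $M=2$. By aperiodicity, some mode has both modes as successors, so $\cR_1=\cR_2$. The monoid $\Sigma$ consists of products of $F_{1,1}$ and $F_{2,1}$. It contains $F_{2,1}F_{1,1}$ and at least one of $F_{1,1}$ and $F_{2,1}^2F_{1,1}$. This proves the first assertion.

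We now select elements $H=C+D\Gamma$ of $G$ to which Lemma~\ref{lem:generic} applies. If $M=2$, let $\FF=\FF_0$ and select $H=F_{j,1}$ for each actuated $j$. If $M\ge3$, let $\FF=\FF_0(K_1)$ and select
\[
H=\Xi_lF_{j,3}F_{j,1}^{-1}\Xi_l^{-1}=I+(\Xi_lB_j)\bigl((K_3-K_1)F_{j,1}^{-1}\Xi_l^{-1}\bigr)
\]
for each edge $j\to l$ with $j$ actuated. The latter maps belong to $G$ by Lemma~\ref{lem:edges}. Each selected $H$ has a nonzero controllable subspace $\cC\subset V_\C$, defined over $\FF$ and spanned by the eigenvectors of its free eigenvalues. By Lemma~\ref{lem:generic}(a) and Section~\ref{sub:groups}, the spectral projections of these eigenvalues lie in $\g$.

Write $\langle\cdot\rangle$ for the smallest $G^0$-invariant subspace of $V_\C$ containing a given set. Since $G^0$ is normal, this operation commutes with the action of $G$.

\emph{Step 1: $\langle\cC\rangle=V_\C$ for each selected $H$.}
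If $y\ne0$ is defined over $\FF$, then Lemma~\ref{lem:generic}(b) shows that $\langle y\rangle$ contains the subspace $\cC$ of every selected element. Hence $\cW=\langle\cC\rangle$ is the same for all selected elements, and $\langle y\rangle\supset\cW$.

Let $g$ be $F_{1,1}$ or $F_{2,1}$ if $M=2$, and any of the maps $\Xi_lF_{j,1}\Xi_j^{-1}$ if $M\ge3$. Either $g$ is defined over $\FF$, or it is a selected element and preserves its own $\cC$. In both cases it maps some $\cC$ onto a subspace defined over $\FF$. Thus $g\cW=\langle g\cC\rangle\supset\cW$, and so $g\cW=\cW$. The space $\cW$ is defined over $\R$, and the family $(\Xi_j^{-1}\cW)$ satisfies \eqref{eq:reach}. By minimality, $\cW=V_\C$.

\emph{Step 2: $\langle v\rangle=V_\C$ for the eigenvector $v$ of each free eigenvalue.}
If $\dim\cC=1$, this is Step~1. Otherwise it suffices to find $g\in G$ such that $gv$ is defined over $\FF'$ and $gv\notin\C v$. Indeed, Lemma~\ref{lem:generic}(c) then gives $g\langle v\rangle=\langle gv\rangle\supset\cC$, and Step~1 applies.

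Let $M=2$ and $H=F_{j,1}$. Take $g=F_{j',1}$, where $j'$ is the other mode. Then $gv=A_{j'}v+B_{j'}e$ is defined over $\FF'$. Suppose that it is parallel to $v=(zI-C)^{-1}De$. By the algebraic independence in Lemma~\ref{lem:generic}(b), this holds identically in $(z,e)$. So the eigenvectors of all free eigenvalues of $H$ are eigenvectors of $g$. Then $\cC$ is $G$-invariant, and $\cC=V_\C$ by Step~1. This is the elementary case, which is excluded.

Let $M\ge3$, and let $H$ correspond to the edge $j\to l$, so that $\cC$ is the complexification of $\Xi_l\im B_j$. Take a closed path $w$ at $l$ that ends with this edge. The map $g=\Xi_lF_w(K_1)\Xi_l^{-1}$ lies in $G$ and is defined over $\FF$. Suppose that $gv\in\C v$. Here $v=De/(z-1)$, so as before $gDe$ is parallel to $De$ for all $e$. Thus $F_w(K_1)$ acts on $\im B_j$ as a scalar. Since the entries of $K_1$ are algebraically independent over $\FF_0$, the same is true of $F_w(\Gamma_0)$ for every gain $\Gamma_0$.

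Take $\Gamma_0=t\,uc$, where $t$ is a scalar, $B_iu\ne0$ for all actuated $i$, and $c$ is a general row. The leading coefficient of $F_w(t\,uc)$ in $t$ is obtained by replacing each actuated factor by $B_iuc$. The remaining factors are invertible by (A1). So this coefficient has rank one and is nonzero on $\im B_j$. It cannot act as a scalar on a space of dimension at least two, which is a contradiction.

\emph{Step 3: construction of $\cO$.}
Let $E=v\kappa\in\g$, with $\kappa v=1$, be the spectral projection of a free eigenvalue. Put $V'=\{y\in V_\C:y\kappa\in\g\}$. For $X\in\g$, the map $(I-E)XE$ is the component of $X$ in the $(-1)$-eigenspace of $[E,\cdot\,]$, so it lies in $\g$. Hence
\[
(Xv)\kappa=(I-E)XE+(\kappa Xv)E\in\g,
\]
that is, $Xv\in V'$. For $y\in V'$, apply this to $[X,y\kappa]\in\g$ in place of $X$. We obtain $Xy-(\kappa Xv)y\in V'$. So $V'$ is $\g$-invariant and contains $v$, and Step~2 gives $V'=V_\C$.

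The space of complex rows $\kappa$ such that $y\kappa\in\g$ for all $y$ is stable under conjugation. It is therefore the complexification of a subspace $\cO\subset V^*$. It contains the left eigenvectors of all free eigenvalues. These separate the points of $\cC\supset\im D$, which proves (b). For real $v$ and $\kappa\in\cO$, the maps $\exp(sv\kappa)\in G^0$ fill a segment of the line $I+\R v\kappa$. Taking the Zariski closure proves (a).
\end{proof}

\subsection{Rank Reduction Along Mode Sequences}

We will let $K_2$ vary so that $U=U_0+b\delta$, where $\delta$ is a row of parameters. The next lemma gives the exact order of the pole of a minor of a long product containing $U$. It will allow us to choose the parity of the number of zeros of that minor.

Let $\LL\supset\R$ be a field with a discrete valuation $\ord$ that vanishes on $\R\setminus\{0\}$, and put $|\cdot|=2^{-\ord(\cdot)}$. For a vector or matrix over $\LL$, let $|\cdot|$ be the largest absolute value of an entry in a real basis. This norm is ultrametric, submultiplicative, and independent of the real basis. For $c>0$, the elements of norm at most $c$ form a real vector space, and so do those of norm less than $c$. Consequently, for a polynomial $\psi$ with coefficients in $\LL$,
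\begin{equation}\label{eq:closed}
\text{the sets of real points }\{|\psi|\le c\}\text{ and }\{|\psi|<c\}\text{ are Zariski closed.}
\end{equation}

\begin{lem}\label{lem:growth}
Let $\cO$ satisfy Lemma~\ref{lem:group}(a), and let $b\in V$ be a vector that is not annihilated by $\cO$. Let $U_0$ be a real diagonalizable map of $V$ with kernel $\R b$ and all other eigenvalues positive. Let $\delta\in V^*\otimes\LL$ satisfy $\delta b=0$, and put $U=U_0+b\delta$ and $h=\max\{1,|\delta|\}$. Let $X$ be a map of $V\otimes\LL$ of rank $q\ge1$, and put $f(W)=\tr\Lambda^q(WX)$. Suppose that $f(U)\ne0$ and that $\kappa UX\ne0$ for some $\kappa\in\cO$. Then
\[
a_k=h^{-k}\max_{g_0,\dots,g_k\in G^0}|f(g_kU\cdots g_1Ug_0)|
\]
equals a positive constant for all sufficiently large $k$.
\end{lem}

\begin{proof}
Write $\hat W=\Lambda^qW$. For a map $\mathcal X$ of $\Lambda^q(V\otimes\LL)$ put $\hat f(\mathcal X)=\tr(\mathcal X\hat X)$. Then $f(W)=\hat f(\hat W)$, and $|\hat f(\mathcal X)|\le\alpha|\mathcal X|$ with $\alpha=|\hat X|$. All minors of $U$ are affine in $\delta$ with real coefficients, so they have norm at most $h$. Hence $a_k\le\alpha$, and the maximum exists because the valuation is discrete. Note also that $Ub=0$ and that $U$ agrees with $U_0$ modulo $b$. So $U$ is diagonalizable and has the eigenvalues of $U_0$.

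\emph{Step 1: a splitting.}
We find $g\in G^0$ and $\omega\in\LL$ with $|\omega|=h$ such that
\begin{equation}\label{eq:split}
\cT:=\omega^{-1}\Lambda^q(gU)=\cP+\cQ,\qquad \cP\cQ=\cQ\cP=0,
\end{equation}
where $\cP$ is diagonalizable with nonnegative real eigenvalues, $\cQ=0$ if $h=1$, and $|\cQ|\le1/h$ if $h>1$. If $h=1$, take $g=I$ and $\omega=1$.

Let $h>1$. The eigenvectors of $U_0$ span $V$, so there is a real eigenvector $v_0$ with $|\delta v_0|=h$. Its eigenvalue $\vartheta$ is positive. Choose $\kappa_0\in\cO$ with $\kappa_0b\ne0$ and $1+\kappa_0v_0\ne0$. Put $g=I+v_0\kappa_0$ and $T=gU$. Then
\[
Tb=0,\qquad Tv_0=(\delta v_0)b+\omega v_0,\qquad \omega:=\vartheta(1+\kappa_0v_0)+(\kappa_0b)(\delta v_0),
\]
and $|\omega|=h$. Modulo $b$ and $v_0$, the map $T$ agrees with $U_0$. Thus $T$ is diagonalizable, $\omega$ is a simple eigenvalue, and the other eigenvalues are nonnegative reals.

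Write the spectral projection of $\omega$ as $x\ell$ with $|x|=1$ and $\ell x=1$. It equals $\psi(T)/\psi(\omega)$, where $\psi$ is the real monic polynomial whose roots are the other eigenvalues. Since $|T|\le h=|\omega|$, we get $|\ell|\le1$. Put $T'=(I-x\ell)T$. For any vector $y$, the vector $T'y$ is the contraction with $\ell$ of
\[
x\wedge Ty=\omega^{-1}(\Lambda^2T)(x\wedge y).
\]
Since $|\Lambda^2T|\le h$, this gives $|T'|\le1$.

Now put $\cQ=\omega^{-1}\Lambda^qT'$ and $\cP=\cT-\cQ$. Consider a wedge product of $q$ vectors of an eigenbasis of $T$. If it does not contain $x$, it is an eigenvector of $\cQ$ and is annihilated by $\cP$. If it contains $x$, it is annihilated by $\cQ$, and $\cP$ multiplies it by a product of nonnegative real eigenvalues. This proves \eqref{eq:split}. In both cases $\cT$, $\cP$ and $\cQ$ have norm at most $1$.

\emph{Step 2: comparison of different lengths.}
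Let $\vartheta_1,\dots,\vartheta_N$ be the distinct positive eigenvalues of $\cP$, and let $l_1,\dots,l_N$ be any distinct positive integers. By Descartes' rule of signs, the matrix $(\vartheta_i^{l_j})$ is invertible. Hence $\cP=\sum_jc_j\cP^{l_j}$ with real $c_j$, and
\[
\Bigl|\cP-\sum_jc_j\cT^{l_j}\Bigr|=\Bigl|\sum_jc_j\cQ^{l_j}\Bigr|\le|\cQ|^{\min_jl_j}.
\]
So, for every infinite set $J$ of positive integers, $\cP$ is a limit of real linear combinations of the powers $\cT^l$, $l\in J$. This is trivially true if $N=0$.

Call $\hat g_k\cT\cdots\hat g_1\cT\hat g_0$, with $g_i\in G^0$, a \emph{monomial of degree $k$}. The maximum of $|\hat f|$ over these monomials is $a_k$. Let $\mathcal X$ be obtained from a monomial by replacing at least one factor $\cT$ by $\cP$, and let $J$ be infinite. Approximate all but one of the factors $\cP$ by real combinations of powers of $\cT$. In each resulting term, approximate the remaining $\cP$ using exponents that bring the total degree into $J$. This exhibits $\mathcal X$ as a limit of real combinations of monomials with degrees in $J$. Hence $|\hat f(\mathcal X)|\le\sup_{k\in J}a_k$. Since $J$ is arbitrary,
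\[
|\hat f(\mathcal X)|\le\gamma:=\liminf_{k\to\infty}a_k.
\]
Now substitute $\cQ=\cT-\cP$ in $\hat g_k\cQ\cdots\hat g_1\cQ\hat g_0$ and expand. The result is a monomial of degree $k$ plus a signed sum of terms $\mathcal X$ of the kind just considered. Therefore
\begin{equation}\label{eq:ak}
a_k\le\max\{\gamma,\ \alpha|\cQ|^k\},\qquad k\ge1.
\end{equation}

\emph{Step 3: $\gamma>0$.}
If $h=1$, then \eqref{eq:ak} gives $\gamma\ge a_1\ge|f(U)|>0$. Let $h>1$ and suppose that $\gamma=0$. Then \eqref{eq:ak} gives $h^ka_k\le\alpha$ for all $k\ge1$. Let $E$ be the projection onto $\im U$ along $b$. Then $\hat E$ is the spectral projection of $\hat U$ for its nonzero eigenvalues, so it is a real polynomial in $\hat U$. It follows that
\begin{equation}\label{eq:bounded}
\bigl|f\bigl((E(I+v\kappa))^lU\bigr)\bigr|\le\alpha
\end{equation}
for all $l\geq1$ and all $(v,\kappa)\in V\times\cO$ with $1+\kappa v\ne0$.

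Write $f((I+y\kappa)U)=f(U)+\beta(y,\kappa)$, where $\beta$ is bilinear. If $y\in\im(UX)$, then $I+y\kappa$ preserves $\im(UX)$ and has determinant $1+\kappa y$ on it. So $\beta(y,\kappa)=(\kappa y)f(U)$ for such $y$. By hypothesis this is nonzero for some $y\in\im(UX)$ and some $\kappa\in\cO$. Since $y=Ey$, we have $\beta(Ev,\kappa)\ne0$ for some real pair $(v,\kappa)\in V\times\cO$. Moreover $EU_0=U$, so the real pair $(v,\kappa)=(U_0v_0,\kappa_0)$ satisfies $|\kappa Ev|=h>1$.

In view of \eqref{eq:closed}, each of the conditions $\beta(Ev,\kappa)\ne0$, $|\kappa Ev|>1$ and $1+\kappa v\ne0$ defines a nonempty Zariski open subset of $V\times\cO$. Choose a pair that satisfies all three, and put $t=\kappa Ev$. On $\im U$, the map $E(I+v\kappa)$ agrees with $I+(Ev)\kappa$. Hence
\[
f\bigl((E(I+v\kappa))^lU\bigr)=f(U)+\frac{(1+t)^l-1}{t}\,\beta(Ev,\kappa).
\]
The fraction has norm $|t|^{l-1}$, which contradicts \eqref{eq:bounded} for large $l$.

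Thus $\gamma>0$, and \eqref{eq:ak} gives $a_k\le\gamma$ for large $k$. So $a_k\to\gamma$. Every nonzero $a_k$ is an integer power of $2$, so the sequence is eventually constant.
\end{proof}

We can now construct the gains.

\begin{prop}\label{prop:rank}
Under (A1), there are real gains $K^\star$ and a closed block sequence, at some mode $j$, whose matrix has rank at most $\nu$ on $\cR_j$. They depend only on the subsystem matrices and on which entries of $P$ are positive.
\end{prop}

\begin{proof}
We may assume that some mode is actuated and that \eqref{eq:label} holds.

Suppose first that the plant is elementary. If $(A_1,B_1)$ has controllable subspace $V$, then $1\to1$ by \eqref{eq:label}. Choose $K_1$ so that the loop matrix $F_{1,1}$ is nilpotent on $V$. If $(A_2,B_2)$ has controllable subspace $V$, consider the set of $g\in G$ for which $(g,B_2)$ is controllable on $V$. It is Zariski open and contains $F_{2,1}$, so it contains some $g\in\Sigma'$. By \eqref{eq:U} and pole placement, we can choose $K_2$ so that the loop matrix $Ug$ is nilpotent. In both cases some loop matrix is zero. From now on the plant is not elementary.

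\emph{Step 1: a family of gains.}
Consider the tuples $K$ for which $F_{2,1}$ is invertible and $B_2(K_2-K_1)F_{2,1}^{-1}$ has distinct negative eigenvalues on $\im B_2$. They form a nonempty Euclidean open set. This set contains a tuple whose entries are algebraically independent over the countable field $\FF_0$, and such a tuple is regular. We use its gains $K_i$, $i\ne2$, to define $\Sigma$, $G$ and $\cO$.

Multiply $K_2-K_1$ by a positive number so that the smallest of the above eigenvalues becomes $-1$. By \eqref{eq:N}, this does not change $\cN_1(K)$. The resulting map \eqref{eq:U}, which we call $U_0$, is diagonalizable, because $V=\im B_2\oplus\ker(U_0-I)$. Its kernel is spanned by a vector $b=B_2e$, and its other eigenvalues lie in $(0,1]$. By Lemma~\ref{lem:group}(b) for the edge $2\to1$, the vector $b$ is not annihilated by $\cO$.

Let $\mathbb A$ be the $(d-1)$-dimensional affine space of rows $\delta\in V^*$ with $\delta b=0$. Fix a projection $\Pi$ of $\R^n$ onto $V$. Let $K(\delta)$ be obtained by adding $e\delta\Pi F_{2,1}$ to the rescaled $K_2$. For these gains $U=U_0+b\delta$, and every loop matrix is polynomial in $\delta$. The condition $\dim\cN_1(K(\delta))=\nu$ defines a Zariski open subset $\Omega\subset\mathbb A$ that contains $0$.

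For a variety $Y\subset\mathbb A$, let $q(Y)$ be the least rank of a loop matrix over the function field $\R(Y)$. Call $Y$ \emph{suitable} if it has odd degree, its generic point lies in $\Omega$, and $q(Y)\le\dim Y$. By \eqref{eq:Ug} and $Ub=0$, the space $\mathbb A$ is suitable. Let $Y$ be a suitable variety of least dimension. We will show that $q(Y)\le\nu$. The proposition then follows with $K^\star=K(\delta^\star)$, where $\delta^\star$ is a real point of $Y$, which exists by Section~\ref{sub:varieties}.

Suppose, for a contradiction, that $q:=q(Y)>\nu$. Then $\dim Y\ge1$. In the remaining steps we work over $\LL=\R(Y)$, with the gains $K(\delta)$.

\emph{Step 2: the images of the loop matrices of rank $q$ span $V\otimes\LL$.}
Let $\cJ$ be their span. By minimality of $q$, it is invariant under all loop matrices, and hence also under $G$. Suppose that $\cJ$ is a proper subspace. Then Lemma~\ref{lem:group}(a) shows that $\cO$ annihilates $\cJ$. Put $\cJ_j=\Xi_j^{-1}\cJ$. Lemmas~\ref{lem:edges} and~\ref{lem:group}(b) give, for $j\to l$,
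\begin{equation}\label{eq:J}
F_{j,i}\cJ_j=\cJ_l\quad\text{if }i\ne2,\qquad\qquad \cJ_l\cap\im B_j=\{0\}\quad\text{if }l\ne2.
\end{equation}

We claim that $B_j(K_i-K_1)\cJ_j=\{0\}$ for all $i$ and $j$. This is trivial if $j$ is not actuated. Otherwise $j$ has a successor $l\ne2$, and by \eqref{eq:J} it suffices to show that $F_{j,i}\cJ_j\subset\cJ_l$. Only the case $i=2$ remains, and we use induction on the distance from $2$ to $j$ in the transition graph. Form a loop from three parts: the block $\Theta$ from $1$ to $2$, a block that follows a shortest path $w$ from $2$ to $j$ and then the edge $j\to l$, and the path $w_l$, which is a block or is empty. Its matrix is
\[
F_{w_l}(K_l)\,F_{j,2}\,F_w(K_2)\,\Theta.
\]
By the induction hypothesis and \eqref{eq:J}, $F_w(K_2)\Theta$ maps $\cJ$ onto $\cJ_j$. The invertible map $F_{w_l}(K_l)$ takes $\cJ_l$ onto $\cJ$. Invariance of $\cJ$ therefore gives $F_{j,2}\cJ_j\subset\cJ_l$, and the claim follows.

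The claim and \eqref{eq:J} imply $\cJ\subset\cN_1(K(\delta))$. The latter space has dimension $\nu$, because the generic point of $Y$ lies in $\Omega$. This contradicts $\dim\cJ\ge q>\nu$.

\emph{Step 3: a function whose zeros lower the rank.}
Take $\kappa\in\cO$ with $\kappa b\ne0$. The row $\kappa U=\kappa U_0+(\kappa b)\delta$ is nonzero over $\LL$, since $\delta$ is not constant on $Y$. Fix $g\in\Sigma'$. By Step~2 there is a loop matrix $X'$ of rank $q$ with $\kappa UgX'\ne0$. Put $X=gX'$ and $f(W)=\tr\Lambda^q(WX)$. Since $\Lambda^qX$ has rank one,
\begin{equation}\label{eq:XWX}
\Lambda^q(XWX)=f(W)\,\Lambda^qX.
\end{equation}
By minimality of $q$, we have $f(W)\ne0$ whenever $XWX$ is a loop matrix. By \eqref{eq:Ug}, this includes $W=U$. So Lemma~\ref{lem:growth} applies to the valuation of every prime divisor of $\tilde Y$.

\emph{Step 4: parity.}
Let $\cZ$ be the finite set of prime divisors of $\tilde Y$ that lie at infinity or over $Y\setminus\Omega$. For $Z\in\cZ$, the number $h$ of Lemma~\ref{lem:growth} is $2^{n_Z}$. The lemma gives integers $c_Z$ such that, for all large $k$,
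\begin{equation}\label{eq:orders}
\min_{g_0,\dots,g_k\in G^0}\ord_Zf(g_kU\cdots g_1Ug_0)=c_Z-kn_Z,\qquad Z\in\cZ.
\end{equation}
By \eqref{eq:closed}, each minimum is attained on a nonempty Zariski open subset of the irreducible set $(G^0)^{k+1}$. Since $\Sigma'\cap G^0$ is dense in $G^0$, one tuple with all $g_i\in\Sigma'\cap G^0$ attains all these minima. Let $W_k$ be the corresponding product. It is a loop matrix by \eqref{eq:Ug}, so $f(W_k)$ is a nonzero polynomial function on $Y$. From \eqref{eq:bezout} and \eqref{eq:orders},
\[
\sum_{Z\notin\cZ}\ord_Z(f(W_k))\deg Z=k\deg Y-\sum_{Z\in\cZ}c_Z\deg Z.
\]

Since $\deg Y$ is odd, we can choose a large $k$ for which the right-hand side is odd. Then there is $Z\notin\cZ$ for which both $\deg Z$ and $\ord_Zf(W_k)$ are odd. The order is positive, because a polynomial function has poles only at infinity. Let $Y'\subset Y$ be the affine part of the image of $Z$. It has dimension $\dim Y-1$, and its generic point lies in $\Omega$. Its degree divides $\deg Z$ and is therefore odd. The function $f(W_k)$ vanishes on $Y'$, and \eqref{eq:XWX} for $W=W_k$ is an identity between polynomial functions on $Y$. Hence $q(Y')\le q-1\le\dim Y'$. Thus $Y'$ is suitable, which contradicts the choice of $Y$.

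The construction has used $P$ only through its transition graph.
\end{proof}

\section{A Necessary and Sufficient Condition for Almost Sure Asymptotic Stabilization}\label{sec:main}

Lemma~\ref{lem:fixed} says that feedback cannot remove the fixed subsystem. Proposition~\ref{prop:rank} says that it can remove everything else along one block sequence. We now combine these facts with the renewal structure of the observations.

\begin{thm}\label{thm:main}
Consider the system \eqref{eq:plant} with an irreducible aperiodic mode chain on $M\ge2$ states and the control law \eqref{eq:law}. Suppose that (A1) holds, and let $\lambda_\star$ be the top Lyapunov exponent of the fixed subsystem \eqref{eq:fixed}. For distributions $\mu$ with finite mean and any initial mode, the following statements hold.
\begin{itemize}
\item[(i)] For all gains $K$ and all $\mu$, we have $\lambda(K,\mu)\ge\lambda_\star$.
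\item[(ii)] There are real gains $K^\star$, depending only on the subsystem matrices and on which entries of $P$ are positive, such that
\[
\lambda(K^\star,\mu)=\lambda_\star\qquad\text{for every $\mu$ that satisfies (A2).}
\]
If $\bar n=0$, then for these gains and distributions, almost surely $\Phi(k)=0$ for all large $k$.
\item[(iii)] Let $\mu$ satisfy (A2). Gains that make the zero solution asymptotically stable almost surely exist if and only if $\lambda_\star<0$. In that case $K^\star$ is such a choice. The necessity of $\lambda_\star<0$ does not require (A2).
\end{itemize}
\end{thm}

\begin{proof}
The observed modes $r(t_i)$ form a Markov chain with transition matrix $\sum_\tau\mu_\tau P^\tau$. This chain is irreducible, because $P$ is irreducible and aperiodic. Let $0=k_0<k_1<\cdots$ be the observation instants at which the mode is $r_0$. They divide the mode and observation processes into independent and identically distributed cycles. By Wald's identity $\mathbb E[k_1]<\infty$, and so $k_l/l\to\mathbb E[k_1]$ almost surely.

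We have $\Phi(k_l)=S_l\cdots S_1$, where $S_l$ is the closed-loop matrix of the $l$th cycle. Let $c\ge1$ bound all $\|F_{j,i}\|$. Then $\ln^+\|S_1\|\le k_1\ln c$, so \eqref{eq:morris} applies. For $k_l\le k\le k_{l+1}$,
\[
c^{-(k_{l+1}-k_l)}\|\Phi(k_{l+1})\|\le\|\Phi(k)\|\le c^{\,k_{l+1}-k_l}\|\Phi(k_l)\|,
\]
and $k_{l+1}-k_l=o(l)$. Thus $\lambda(K,\mu)$ exists and is almost surely constant. The same argument applies to \eqref{eq:fixed}. With the convention $\rho(\bar\Phi)=0$ for $\bar n=0$, we obtain, almost surely,
\begin{equation}\label{eq:spectral}
\lambda(K,\mu)=\limsup_{l\to\infty}\frac{\ln\rho(\Phi(k_l))}{k_l},\qquad
\lambda_\star=\limsup_{l\to\infty}\frac{\ln\rho(\bar\Phi(k_l))}{k_l}.
\end{equation}

Up to time $k_l$ the mode follows a closed path $w$ at $r_0$. The map that $\Phi(k_l)$ induces on $\R^n/\cR_{r_0}$ does not depend on the gains. Its eigenvalues, together with the roots of $\varphi_w$, are the eigenvalues of $\bar\Phi(k_l)$. In particular, $\lambda_\star$ does not depend on $K^\circ$. By Lemma~\ref{lem:fixed}, all these numbers are eigenvalues of $\Phi(k_l)$. So (i) follows from \eqref{eq:spectral}.

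For (ii), take the gains and the block sequence of Proposition~\ref{prop:rank}. Extend the sequence at both ends by blocks along shortest paths, so that it starts and ends at $r_0$. By (A2), a fixed finite number of consecutive cycles realizes the extended sequence with positive probability. Since the cycles are independent and identically distributed, the sequence occurs almost surely. For all large $l$, the restriction of $\Phi(k_l)$ to $\cR_{r_0}$ therefore has rank at most $\nu$. Its characteristic polynomial is divisible by $\varphi_w$, which has $\nu$ nonzero roots, so it equals $z^{d-\nu}\varphi_w(z)$. Hence $\rho(\Phi(k_l))=\rho(\bar\Phi(k_l))$ for all large $l$, and \eqref{eq:spectral} gives $\lambda(K^\star,\mu)=\lambda_\star$. If $\bar n=0$, then $d=n$ and $\nu=0$, so $\Phi(k_l)=0$ for large $l$.

For (iii), it remains to show that almost sure asymptotic stability is equivalent to $\lambda(K,\mu)<0$. This is known for stationary products (cf.\ \cite{BP}), and we include the short argument. If $\lambda(K,\mu)<0$, then $\Phi(k)\to0$ and $\sup_k\|\Phi(k)\|<\infty$ almost surely. These two facts give the two properties in the definition.

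Conversely, convergence from each vector of a basis gives $S_l\cdots S_1\to0$ almost surely. So there is $l_0\ge1$ such that the event
\[
\{\|S_{i+l}\cdots S_{i+1}\|\le1/2\ \text{ for all }l\ge l_0\}
\]
has positive probability, which is the same for all $i$. By the ergodic theorem, the multiples $i$ of $l_0$ for which the event occurs have positive density almost surely. Between two consecutive such indices, the product has norm at most $1/2$. Hence $\lambda(K,\mu)<0$.
\end{proof}

\begin{rem}\label{rem:compare}
In our notation, the main theorem of \cite{CH} asks for gains, a matrix $R>0$, and scalars $\zeta_{j,i}>0$ such that
\begin{equation}\label{eq:CH}
F_{j,i}^{\mathrm T}RF_{j,i}\le\zeta_{j,i}R\quad(i,j\in\mathcal M),\qquad
\sum_{\tau\ge1}\mu_\tau\sum_{l=1}^{\tau}\sum_{i,j\in\mathcal M}\pi_i(P^{l-1})_{i,j}\ln\zeta_{j,i}<0.
\end{equation}
Suppose that (A1) holds and that \eqref{eq:CH} is feasible for some distribution, even for perfect observation ($\mu_1=1$). Then $\lambda_\star<0$ by Theorem~\ref{thm:main}. So $K^\star$ stabilizes the plant for \emph{every} distribution that satisfies (A2), however large its mean, and its exponent is no larger than that of the original design. Example~\ref{ex:one} shows that $\lambda_\star$ can be $-\infty$ while \eqref{eq:CH} is infeasible for all $\mu$. On the other hand, \eqref{eq:CH} remains a valid sufficient condition when (A1) or (A2) fails, whereas Theorem~\ref{thm:main}(ii) makes no claim in those cases.
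\end{rem}

\begin{rem}
The subspaces $\cR_j$ and $\cN_j(K^\circ)$ are obtained from monotone subspace iterations that stop after at most $nM$ steps. A tuple $K^\circ$ drawn from a density is regular with probability one. Thus the fixed subsystem, and in particular the finite-time condition $\bar n=0$, require only linear algebra. If $\bar n\ge1$, what remains is a stability test for \eqref{eq:fixed}, which has no unknown gains and no observation process. The methods of \cite{BCD,DJ} apply to it. Such a test cannot be avoided, as the case $B_1=\cdots=B_M=0$ shows.

The proof of (ii) applies to any real gains for which some closed block sequence has rank at most $\nu$ on the reachable subspace. For rational data, such gains can be found by listing the block sequences and solving the corresponding real polynomial equations. Proposition~\ref{prop:rank} guarantees that this search stops. We do not claim that it is efficient.
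\end{rem}

\begin{rem}
Suppose that there are an actuated mode $j$, a closed path $w$ at $j$, and a gain $K_1$ such that $F_w(K_1)$ has a cyclic vector on $\cR_j$. Then $K_2$ can be chosen so that this map is observable through $B_j(K_2-K_1)$, and \eqref{eq:N} gives $\nu=0$. In this case $\lambda_\star$ is the exponent of the unreachable quotient, which no input can affect. Under (A1) and (A2), the law \eqref{eq:law} then achieves a decay rate that no nonlinear or dynamic controller can improve for all initial states.
\end{rem}

\begin{rem}
If $\mu_1>0$, the controller can enforce (A2) by ignoring each sample after the first independently with a probability in $(0,1)$. The intervals between the retained samples then have finite mean and take every positive integer value with positive probability. Note also that Theorem~\ref{thm:main} concerns almost sure behavior only. The block sequence on which $K^\star$ relies may be rare, so transients may be large, and the theorem gives no bound on the moments of the state.
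\end{rem}

\section{Illustrative Examples}\label{sec:examples}

In both examples $M=2$ and all transition probabilities are positive.

\begin{exmp}\label{ex:one}
Let
\[
A_1=2\begin{bmatrix}1&0&0\\1&1&0\\0&0&1\end{bmatrix},\quad
A_2=2\begin{bmatrix}1&0&0\\0&1&0\\1&0&1\end{bmatrix},\quad
B_1=\begin{bmatrix}2\\0\\0\end{bmatrix},\quad B_2=0.
\]
Every $F_{j,i}$ has the eigenvalue $2$, whatever the gains are. So \eqref{eq:CH} forces $\zeta_{j,i}\ge4$ for all $i$ and $j$, and it is infeasible for every $\mu$.

Under perfect mode observation, no gains stabilize this plant. Indeed, let $e_1,e_2,e_3$ be the standard basis. For any $K_1$ there is a nonzero $x$ in the span of $e_2$ and $e_3$ with $K_1x=0$, and then $F_{1,1}x=F_{2,2}x=2x$.

Now take $K_1=[-2\ \ {-1}\ \ 0]$ and $K_2=[0\ \ 0\ \ {-1}]$. Then $F_{1,1}^2=4e_3e_3^{\mathrm T}$ and $A_2F_{1,2}A_2e_3=-8e_1$. Therefore
\[
F_{1,1}^2\,(A_2F_{1,2}A_2)\,F_{1,1}^2=0.
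\]
This product arises when three consecutive observation intervals contain the modes $(1,1)$, $(2,1,2)$ and $(1,1)$. Under (A2) the state thus reaches the origin in finite time almost surely, and $\lambda_\star=-\infty$ by Theorem~\ref{thm:main}(i). Lost samples help here because they let the second gain act in the actuated mode. The example also shows that (A2) cannot simply be omitted from Theorem~\ref{thm:main}(ii) and (iii).
\end{exmp}

\begin{exmp}
Let the state space consist of the real polynomials in two variables $\xi$ and $\eta$, modulo terms of degree three and higher, so that $n=6$. Let $A_1$ and $A_2$ be multiplication by $a_1(1+\xi)$ and $a_2(1+\eta)$, where $a_1a_2\ne0$. Let $B_1=B_2$ be the constant polynomial $1$. Then (A1) holds and $d=6$, so the plant has no unreachable part.

The homogeneous quadratics form a three-dimensional space on which $A_j$ acts as the scalar $a_j$. This space always contains a nonzero vector annihilated by both $K_1$ and $K_2$. Hence $\nu\ge1$. Along a closed path $w=(j_0\to\cdots\to j_s)$, the open-loop product has the single eigenvalue $a_{j_0}\cdots a_{j_{s-1}}$. By Lemma~\ref{lem:fixed} with $K=0$, this is the only root of $\varphi_w$. Equation \eqref{eq:spectral} and the ergodic theorem give
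\[
\lambda_\star=\pi_1\ln|a_1|+\pi_2\ln|a_2|.
\]
If this number is nonnegative, no law of the form \eqref{eq:law} stabilizes the plant under any observation distribution. Thus the fixed subsystem cannot be replaced by the unreachable quotient in Theorem~\ref{thm:main}.
\end{exmp}

\section{Conclusion}\label{sec:conclusion}

We studied feedback with constant gains indexed by a randomly observed Markov mode. Under the rank condition (A1) and the support condition (A2), we showed that the smallest closed-loop Lyapunov exponent is attained and equals the exponent of the fixed subsystem. This gives a necessary and sufficient condition for almost sure asymptotic stabilization that does not depend on the observation rate. The corresponding questions for plants that violate (A1), and for periodic observations, are not settled here.

\end{document}
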